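\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\vec#1{\mbox{\boldmath $#1$}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}

\begin{document}

\noindent{\LARGE\bf Limits of Parametric Model Selection in\\[1mm] Semiparametric Penalized Spline Regression}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
{\it
Yoshida and Naito choose the parametric part of a semiparametric penalized spline by counting the points at which it appears to lower the bias. We determine how far such a criterion can be improved. The setting is additive correction of a linear least squares fit, with Gaussian errors, a regular design and a small penalty. The bounds are minimax over functions with bounded $(p+1)$th derivative, where $p$ is the spline degree. Suppose that the number of knots has the order that is optimal for mean squared error. Then a model that lowers the scaled bias by $\delta$ on 99\% of the interval can be distinguished from one that raises it by $\delta$ on 99\% if and only if $\delta$ is at least of order $\log\log n/\log n$. Counts based on linear pilot estimators are not uniformly consistent even at a small fixed $\delta$. For undersmoothed splines with $n^\kappa$ knots, $\kappa<1/2$, we identify the exact limit of the minimax selection regret outside the critical exponents $j/\{j(2p+3)-1\}$. For integrated absolute bias, the regret of deciding whether to use a nondegenerate model tends to a positive step function of $\kappa$ with infinitely many steps.}
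\end{abstract}

{\small\noindent{\bf Keywords} Bias reduction;\ $B$-spline;\ Minimax lower bound;\ Model selection;\ Moment matching;\ Penalized spline}

\section{Introduction}

A smoother can be applied to the residuals of a parametric fit instead of the raw responses. To first order this leaves the variance unchanged and alters the bias. The idea was developed for kernel estimators by Hjort and Glad (1995), Glad (1998) and Fan et al. (2009). Yoshida and Naito (2012) carried it over to penalized splines. Following them, we write SPSE for the two-step spline estimator and NPSE for the ordinary one.

The parametric step may raise the bias as well as lower it, so the model has to be chosen. Yoshida and Naito aim at a model for which the SPSE is less biased than the NPSE at every point. They estimate both biases from a pilot fit and select the model that wins at the largest number of grid points. The evidence for this rule is numerical. We know of no result on the accuracy that it, or any competing rule, can have.

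This paper gives matching lower and upper bounds for that problem. We treat additive correction, linear models fitted by least squares, and Gaussian errors. The splines have degree $p$, a small penalty, and a number $K$ of knots that is at least of the optimal order $n^{1/(2p+3)}$. We work with the exact bias multiplied by $K^{p+1}$, uniformly over a fixed ball of functions with bounded $(p+1)$th derivative. The lower bounds apply to every model containing a function whose $(p+1)$th derivative is nonzero almost everywhere.

There are two main findings. First, at the optimal order of $K$, the smallest change in scaled bias that can be resolved on most of the interval has order $\log\log n/\log n$. Below that order no procedure does better than tossing a coin. A new count attains this order, whereas counts from linear pilots fail at a small fixed margin. Second, with $K=n^\kappa$ and a larger noncritical $\kappa<1/2$, the data reveal finitely many moments of the fine structure of $f^{(p+1)}$, and asymptotically nothing more about that structure. This gives the exact limiting regret for every continuous bias score. The limit is constant between consecutive critical exponents.

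Our methods come from the estimation of nonsmooth functionals. Lepski et al. (1999) used polynomial approximation and priors with matched moments for the $L_r$ norm of a regression function. Our critical exponents of even index are their bandwidth exponents for even $r$. Han et al. (2020) obtained the rates for all $r\geq1$ over Nikolskii--Besov balls. Cai and Low (2011) found the rate $\log\log n/\log n$, with its constant, for the $\ell_1$ norm of bounded normal means. Ingster (2001) and Kania et al. (2025) studied related testing problems. Moments are known to become estimable one at a time in other noisy problems (Kong and Valiant (2017), Bandeira et al. (2020)). These works do not cover the bias of a smoother or a fitted parametric part, and their results for smoothness classes concern rates. To obtain exact limits, we show that every admissible local distribution of $f^{(p+1)}$ can be realized inside the given ball in a way that preserves moment matching.

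Section 2 defines the estimator and its bias. Section 3 describes what the data reveal about that bias, and Section 4 gives the consequences for model selection. Examples follow in Section 5 and open points in Section 6. All proofs are collected in the Appendix.

\section{The estimator and its exact bias}

We observe
$$
y_i=f(x_i)+e_i,\qquad i=1,\dots,n,
$$
where $0\leq x_1<\dots<x_n\leq1$ are fixed and the $e_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$. Fix $p\geq1$ and put $k=p+1$. For a function $h$ on $[0,1]$ whose $p$th derivative is Lipschitz, let
$$
\|h\|_*=\max\{|h(0)|,\dots,|h^{(p)}(0)|,\|h^{(k)}\|_\infty\}.
$$
The parameter space is $\cF=\{f:\|f\|_*\leq R\}$ for a fixed $R>0$. It is compact in the uniform norm.

Let $\vec B(x)$ be the vector of the $K+p$ $B$-splines of degree $p$ with equally spaced knots $j/K$, where $K=K_n$. Let $Z$ have rows $\vec B(x_i)'$, and let $Q_m=D_m'D_m$, where $D_m$ takes $m$th differences. The penalized spline smoother is
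$$
Sh(x)=\vec B(x)'(Z'Z+\lambda_nQ_m)^{-1}Z'\vec h=\sum_{i=1}^ns_i(x)h(x_i),
$$
with $\vec h=(h(x_i))_i$. It acts on data vectors in the same way.

A {\it model} is a finite-dimensional linear space $V\subset C^k[0,1]$. We call it {\it nondegenerate} if it contains a function $g$ with $g^{(k)}\neq0$ almost everywhere. With $\Pi_n$ denoting the least squares fit in $V$, the SPSE is
$$
\hat f_V=\Pi_n\vec y+S(\vec y-\Pi_n\vec y).
$$
The choice $V=\{0\}$ gives the NPSE. Put $\cB h=K^k(Sh-h)$. The exact biases of the NPSE and the SPSE, multiplied by $K^k$, are
$$
b_0=\cB f,\qquad b_V=\cB(f-\Pi_nf).
$$
The {\it gain} from the model at $x$ is
$$
L_V(x)=|b_0(x)|-|b_V(x)|.
$$
We leave out a vanishing boundary layer and work on $I_n=[\ell_n,1-\ell_n]$, where $\ell_n=(\log n)^2/K$. The Lebesgue measure of a set $E$ is written $|E|$.

\section{Asymptotic results}

The following conditions are in force throughout the paper.

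\medskip
\noindent{\bf Assumptions}
\begin{enumerate}
\item The gaps between consecutive points of $0,x_1,\dots,x_n,1$ are at most $(\log n)^2/n$. The empirical distribution function $F_n$ of the design is uniformly within $n^{-1/2}\log n$ of the distribution function of a continuous positive density $q$ on $[0,1]$.
\item $c_*n^{1/(2k+1)}\leq K\leq n^{\bar\kappa}$ for some $c_*>0$ and $\bar\kappa<1/2$.
\item $k\leq2m$ and $\lambda_nK/n\to\tau\in[0,\infty)$.
\end{enumerate}

A design sampled from $q$ almost surely satisfies Assumption 1 for large $n$. Yoshida and Naito assume $\tau=0$, and their simulations use $m=2$ with $p=1$ or $3$. We write $\Pi$ for the orthogonal projection onto $V$ in $L_2(q)$.

The usual bias expansion (Zhou et al. (1998), Claeskens et al. (2009)) treats $f^{(k)}$ as constant near each point, and so it is not uniform over $\cF$. A uniform version must retain the shape of $f^{(k)}$ on the scale of the knots. Let $\cX$ be the closed ball of radius $R$ in $L_\infty(\mathbb R)$. With the weak$^*$ topology it is compact and metrizable. Extend $f^{(k)}$ by zero, and define $a_j\in\cX$ by $a_j(u)=f^{(k)}((j+u)/K)$.

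\begin{proposition}\label{local}
Under the Assumptions there are linear maps $T_x:L_\infty(\mathbb R)\to C[0,1]$, with $(x,a)\mapsto T_xa$ continuous on $[0,1]\times\cX$, such that
\begin{eqnarray*}
b_0((j+u)/K)&=&T_{j/K}a_j(u)+o(1),\\
b_V((j+u)/K)&=&T_{j/K}a_j(u)-(\Pi f)^{(k)}(j/K)\,w_{j/K}(u)+o(1),
\end{eqnarray*}
uniformly over $f\in\cF$, integers $j$ and $u\in[0,1]$ with $(j+u)/K\in I_n$. Here $w_x=T_x1$ is a polynomial of degree exactly $k$. The map $T_x$ depends only on $p$, $m$ and $\tau/q(x)$.
\end{proposition}

For $\tau=0$, $-k!\,w_x$ is the $k$th Bernoulli polynomial, as in the usual expansion. By Proposition \ref{local}, every integrated comparison of the two biases is asymptotically a function of
$$
\omega_n(f)=(f,M_{n,f}),\qquad M_{n,f}=\frac1K\sum_{j=0}^{K-1}\delta_{(j/K,\,a_j)},
$$
where $\delta_{(x,a)}$ is a point mass. Let $\bar\Omega$ be the set of pairs $(f,M)$ with $f\in\cF$ and $M$ a probability measure on $[0,1]\times\cX$. It is a compact metric space under uniform and weak convergence. We call $(f,M)$ a {\it state} if
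\begin{itemize}
\item[(S1)] the first marginal of $M$ is Lebesgue measure;
\item[(S2)] $M$ is invariant under $(x,a)\mapsto(x,a(\cdot+1))$;
\item[(S3)] $\int\chi(x)\{\int_0^1a(u)du\}\,dM=\int_0^1\chi f^{(k)}$ for every continuous $\chi$.
\end{itemize}
The states form a closed set $\Omega$. Measures of this kind appear in the calculus of variations as Young measures on micropatterns (Alberti and M\"uller (2001)).

A {\it moment of order $j$} of $M$ is a number
$$
\int\chi(x)\prod_{r=1}^j\langle a,\psi_r\rangle\,dM(x,a),\qquad \chi\in C[0,1],\quad\psi_r\in C_c^\infty(\mathbb R),
$$
where $\langle a,\psi\rangle=\int a\psi$. Two states are {\it $J$-equivalent} if they have the same $f$ and the same moments of all orders up to $J$. The critical exponents are
$$
\kappa_j=\frac{j}{j(2k+1)-1},\qquad j=1,2,\dots
$$
They decrease to $1/(2k+1)$. We also put $\kappa_0=1/2$.

\begin{theorem}\label{mom}
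Suppose that the Assumptions hold and that, for an integer $J\geq0$,
\begin{equation}\label{step}
\log K/\log n\to\kappa\in(\kappa_{J+1},\kappa_J).
\end{equation}
{\rm(a)} Each integral $\int\chi f$ with continuous $\chi$, and each moment of $M_{n,f}$ of order at most $J$, can be estimated with an error that tends to $0$ in probability, uniformly over $\cF$.

\noindent{\rm(b)} For each state $\omega$ there are priors on $\cF$ under which $\omega_n(f)\to\omega$ in probability. They can be chosen so that, for any two $J$-equivalent states, the total variation distance between the two marginal laws of $\vec y$ tends to $0$.
\end{theorem}

In the limit, then, the statistician learns the $J$-equivalence class of the state and nothing else. This determines minimax risks exactly. Decision rules may be randomized.

\begin{corollary}\label{dec}
Under the conditions of Theorem \ref{mom}, consider actions $i=1,\dots,N$ whose losses are $l_i(\omega_n(f))+o(1)$ uniformly over $\cF$, with each $l_i$ continuous on $\bar\Omega$. The minimax risk over $\cF$ converges to
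\begin{equation}\label{value}
\sup_{\mathcal C}\ \min_{\pi}\ \max_{\omega\in\mathcal C}\ \sum_{i=1}^N\pi_il_i(\omega),
\end{equation}
where $\mathcal C$ ranges over the $J$-equivalence classes and $\pi$ over probability vectors.
\end{corollary}

\noindent{\bf Remark 1}\quad For fixed $n$, the biases and the law of $\vec y$ are continuous in $f$ for the uniform norm, and $\cF\cap C^k$ is dense in $\cF$. The bounds of the next section therefore remain valid if one requires $f\in C^{p+1}$, as Yoshida and Naito do. The least favorable functions change with $n$, so there is no conflict with their expansions for a fixed $f$.

\section{Parametric model selection}

We begin with the count. The proportion of the interval on which the model gains more than $t$ is
$$
C_V(t)=|\{x\in I_n:L_V(x)>t\}|.
$$
Fix $0<\varepsilon<1/8$, and consider the two extreme situations
$$
\cH^{\pm}(\delta)=\bigl\{f\in\cF:\ |\{x\in I_n:\pm L_V(x)>\delta\}|\geq1-\varepsilon\bigr\}.
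$$
The model helps nearly everywhere under $\cH^+(\delta)$ and harms nearly everywhere under $\cH^-(\delta)$.

By a {\it plug-in count of dimension $d$} we mean a finite average of terms $\varphi_l(\vec A_l\vec y)$. Here the $d\times n$ matrices $\vec A_l$ and the measurable functions $\varphi_l:\mathbb R^d\to[0,1]$ are nonrandom, and may depend on $n$ in any way. In our setting, with nonrandom pilot bandwidths, the criteria $C_a$, $C_\lambda$ and $C_{a\cap\lambda}$ of Yoshida and Naito are plug-in counts of dimension $4$ after division by the grid size. Define
$$
\Gamma_n=\frac{K^{2k+1}\log n}{n},\qquad \delta_n=\frac{\log\Gamma_n}{\log n}.
$$
When $K\asymp n^{1/(2k+1)}$, we have $\delta_n\sim\log\log n/\log n$.

\begin{theorem}\label{count}
Let the Assumptions hold and let $V$ be nondegenerate. There are constants $c,C>0$ with the following properties.

\noindent{\rm(a)} The sets $\cH^\pm(c\delta_n)$ are nonempty for large $n$, and for every sequence of tests $\phi_n$,
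$$
\liminf_{n\to\infty}\Bigl\{\sup_{f\in\cH^-(c\delta_n)}E_f[\phi_n]+\sup_{f\in\cH^+(c\delta_n)}E_f[1-\phi_n]\Bigr\}\geq1 .
$$
{\rm(b)} There is a statistic $\hat C$ such that
$$
\inf_{f\in\cF}P_f\bigl(C_V(C\delta_n)-\varepsilon\leq\hat C\leq C_V(0)+\varepsilon\bigr)\to1 .
$$
In particular, the test $I(\hat C>1/2)$ separates $\cH^+(C\delta_n)$ from $\cH^-(C\delta_n)$ with maximal error probabilities tending to $0$.

\noindent{\rm(c)} For each $d$ there is a fixed $\delta>0$ such that, for all large $n$ and every plug-in count $\tilde C$ of dimension $d$, some $f^+\in\cH^+(\delta)$ and $f^-\in\cH^-(\delta)$ satisfy
$$
E_{f^+}[\tilde C]\leq E_{f^-}[\tilde C]+\varepsilon .
$$
\end{theorem}

In (c) the true proportions differ by at least $1-2\varepsilon$, so no choice of linear pilot estimates them uniformly. At the optimal order of $K$, the count can thus be improved to resolution $\log\log n/\log n$, and no further.

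We next consider the choice among models $V_1,\dots,V_N$, with projections $\Pi^{(1)},\dots,\Pi^{(N)}$. For a continuous function $\rho$ on $\mathbb R^2$, define the scores and the minimax regret by
$$
\Theta_{n,i}(f)=\int_{I_n}\rho(b_0,b_{V_i})\,dx,\qquad
\cR_n=\inf_{\hat\imath}\sup_{f\in\cF}E_f\Bigl[\max_i\Theta_{n,i}(f)-\Theta_{n,\hat\imath}(f)\Bigr].
$$
This covers integrated powers of the bias and counts with a continuous cutoff. The corresponding functions on $\bar\Omega$ are
$$
\Theta_i(f,M)=\int\!\!\int_0^1\rho\bigl(T_xa(u),\,T_xa(u)-(\Pi^{(i)}f)^{(k)}(x)w_x(u)\bigr)\,du\,dM(x,a).
$$

\begin{theorem}\label{regret}
Let the Assumptions hold.

\noindent{\rm(a)} Under {\rm(\ref{step})}, $\cR_n\to\cR^{(J)}$, where $\cR^{(J)}$ is the value {\rm(\ref{value})} for $l_i=\max_{i'}\Theta_{i'}-\Theta_i$. It depends on $\kappa$ only through $J$, and does not depend on $\sigma$.

\noindent{\rm(b)} Let $\rho(s,t)=|s|-|t|$, and let the candidates be $\{0\}$ and one nondegenerate model. Then $\cR_n\asymp\delta_n$, whether or not {\rm(\ref{step})} holds. Moreover, for some $c,C>0$,
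$$
\frac{c}{J+1}\leq\cR^{(J)}\leq\frac{C}{J+1},\qquad J=0,1,2,\dots
$$
The limiting regret is therefore a positive nondecreasing step function of $\kappa$ with infinitely many jumps, which accumulate at $1/(2k+1)$.
\end{theorem}

Theorem \ref{mom} also settles which powers of the bias can be compared at all.

\begin{corollary}\label{power}
Under the conditions of Theorem \ref{mom}, let $V$ be nondegenerate and $\nu>0$. The quantity $\int_{I_n}(|b_0|^\nu-|b_V|^\nu)\,dx$ can be estimated consistently, uniformly over $\cF$, if and only if $\nu$ is an even integer and $\nu\leq J+1$.
\end{corollary}

\noindent{\bf Remark 2}\quad The case $\nu=2$ is far easier than the count. The quantity to be estimated is $\int_{I_n}\{2\,\cB f\,\cB g-(\cB g)^2\}$ with $g=\Pi_nf$. Replace $f$ by the nearest-point step function through the data. For a fixed basis function $g$ of $V$, the resulting estimator of $\int_{I_n}\cB f\,\cB g$ is linear. By Assumption 1 and Lemma \ref{basic}, its bias and each of its weights are $O(K^k(\log n)^2/n)$. The coefficients of $\Pi_nf$ are estimated at rate $n^{-1/2}$. At the optimal order of $K$ the total error is therefore $O_P(n^{-1/(4k+2)}(\log n)^2)$.

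\section{Examples}

\noindent{\bf Example 1}\quad For linear splines the critical exponents are $1/4,\,2/9,\,3/14,\dots$, with limit $1/5$. For cubic splines they are $1/8,\,2/17,\,3/26,\dots$, with limit $1/9$. The model $\beta_0+\beta_1\sin(2\pi x)$ is nondegenerate, and so is every polynomial model of degree above $p$. The normal limit theorem of Yoshida and Naito allows $K\asymp n^{1/(2p+1)}$. This choice has $J=0$, so even the scaled gain in integrated squared bias cannot be estimated uniformly.

\medskip
\noindent{\bf Example 2}\quad Equivalent states can be very different, however large $J$ is. Let $V$ be nondegenerate, with $v=g^{(k)}\neq0$ almost everywhere. Lemma \ref{build} gives $f$ such that $\Pi f=g$ and $f=g/2$ outside a set $U$ with $|U|<\varepsilon/4$. Take $J\geq1$ and $t=\varepsilon/(4J)$, and let $\zeta$ have the law in Lemma \ref{meas}. Given $x$, let $a$ be the constant function with value
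$$
\frac{v(x)}2\Bigl(1\pm\frac{\zeta}{t}\Bigr)\quad(x\notin U),\qquad f^{(k)}(x)\quad(x\in U).
$$
After $f$ and $g$ are multiplied by a small constant, the two signs define $J$-equivalent states. With probability above $1-\varepsilon$, the limiting pair $(b_0,b_V)$ equals $(vw_x,0)$ in the first state and $(0,-vw_x)$ in the second. In one case the model removes the whole leading bias on most of the interval. In the other it is the only source of that bias. Under (\ref{step}), no test can tell the two cases apart.

\section{Discussion}

Counting the points of improvement is a much harder statistical task than comparing integrated squared biases. At the optimal order of $K$, the first has logarithmic resolution and the second has a polynomial rate. This favors squared bias when a selection rule with uniform guarantees is wanted. The statistic in Theorem \ref{count}(b) shows that the lower bound is attained, but we do not propose it for small samples.

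Several questions are left open. The values $\cR^{(J)}$ are characterized by (\ref{value}) but not evaluated in closed form. At the exponents $\kappa_j$ and $1/(2k+1)$ we have found the order of the regret for absolute bias, but not its constant. Multiplicative correction, nonlinear models and data-driven $K$ and $\lambda_n$ are not covered.

\section*{Appendix}

Statements below hold for all large $n$. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$ or $f$. We first prove five lemmas.

\begin{lemma}\label{basic}
{\rm(a)} Each knot interval contains at most $Cn/K$ design points, and $|s_i(x)|\leq C(K/n)e^{-cK|x-x_i|}$.

\noindent{\rm(b)} For $x\in I_n$, $|\cB h(x)|\leq C\|h\|_*$. If $h$ is a polynomial of degree at most $p$, or vanishes within distance $\ell_n/2$ of $x$, then $|\cB h(x)|\leq\|h\|_\infty/n$.

\noindent{\rm(c)} $\|\Pi_nh\|_*\leq C\|h\|_\infty$ and $\|\Pi_nh-\Pi h\|_*\leq C\|h\|_*n^{-1/2}\log n$.
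\end{lemma}

\begin{proof}
By Assumption 1 and integration by parts,
\begin{equation}\label{bv}
\Bigl|\int\varphi\,dF_n-\int\varphi q\Bigr|\leq n^{-1/2}\log n\times(\mbox{total variation of }\varphi).
\end{equation}
This gives (c). It also bounds the number of points, since $Kn^{-1/2}\log n\to0$.

Let $\Lambda_n=(K/n)(Z'Z+\lambda_nQ_m)$. On each knot interval the nonzero $B$-splines form the same rescaled basis of the polynomials of degree $p$. Hence $K\int\vec B\vec B'q$ has its eigenvalues in $[c,C]$. By (\ref{bv}) and $0\leq Q_m\leq4^mI$, so does the banded matrix $\Lambda_n$. The series $\Lambda_n^{-1}=C^{-1}\sum_{l\geq0}(I-\Lambda_n/C)^l$ then gives $|(\Lambda_n^{-1})_{ij}|\leq Ce^{-c|i-j|}$ (compare Demko et al. (1984)). This proves (a). It also proves (b) for $h$ vanishing near $x$, because $K\ell_n=(\log n)^2$.

Let $P$ be a polynomial of degree at most $p$. Its $B$-spline coefficients $\vec c$ are bounded by $C\|P\|_\infty$ and form a polynomial sequence of degree at most $p$ (Marsden's identity; de Boor (2001)). Since $p<2m$, only the first and last $m$ entries of $Q_m\vec c$ can be nonzero. Thus, on $I_n$,
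$$
|SP(x)-P(x)|=\frac{\lambda_nK}{n}|\vec B(x)'\Lambda_n^{-1}Q_m\vec c|\leq C\|P\|_\infty e^{-c(\log n)^2}.
$$
For general $h$, subtract its Taylor polynomial of degree $p$ at $x$. The remainder at $x_i$ is at most $\|h\|_*|x_i-x|^k$, and (a) completes the proof.
\end{proof}

\begin{lemma}\label{build}
{\rm(a)} For $V\neq\{0\}$ there are finite unions $U$ of closed intervals, of arbitrarily small measure, with the following property. For all $h\in C^k$ and $g\in V$, some $f\in C^k$ satisfies $f=h$ outside $U$ and $\Pi f=g$.

\noindent{\rm(b)} Fix a nonzero $\chi_1\geq0$ in $C_c^\infty(0,1)$. For $\varphi\in C_c^\infty(0,1)$ and $0\leq j<K$ there is a polynomial $P_j$ of degree at most $p$, with coefficients bounded by $C\|\varphi\|_\infty$, such that
$$
\psi_j(x)=-K^{-k}(\varphi-\chi_1P_j)(Kx-j)
$$
satisfies $\cB\psi_j(x)=(\varphi-\chi_1P_j)(Kx-j)$.
\end{lemma}

\begin{proof}
(a) Choose $\dim V$ interior points at which evaluation is linearly independent on $V$. The projections of sufficiently narrow smooth nonnegative bumps at these points span $V$. Add a suitable combination of the bumps to $h$.

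(b) Put $u_i=Kx_i-j$, and determine $P_j$ from $\sum_i(\varphi-\chi_1P_j)(u_i)u_i^l=0$, $l=0,\dots,p$. By (\ref{bv}), $K/n$ times the matrix of this system is $q(j/K)(\int\chi_1u^{l+l'}du)_{ll'}+o(1)$, which has a uniformly bounded inverse. Each $B$-spline is a polynomial of degree at most $p$ on the knot interval that supports $\psi_j$. Hence $Z'\vec\psi_j=0$ and $S\psi_j=0$.
\end{proof}

The next bound is a multivariate form of a calculation in Cai and Low (2011).

\begin{lemma}\label{mix}
Let $\theta$ and $\tilde\theta$ be random vectors with squared norms at most $s\sigma^2$ and equal joint moments up to order $J\geq0$. After independent $N(0,\sigma^2I)$ noise is added, the squared Hellinger distance between their laws is at most $4e^{6s}(4s)^{J+1}/(J+1)!$.
\end{lemma}

\begin{proof}
Take $\sigma=1$ and subtract $E\tilde\theta$ from both vectors. Their squared norms are now at most $4s$. Relative to the standard normal law $\Phi$, the densities are $G(y)=E\exp(\theta'y-\|\theta\|^2/2)$ and the analogous $\tilde G$. Jensen's inequality gives $\tilde G\geq e^{-2s}$. Expanding the exponential,
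$$
\int(G-\tilde G)^2d\Phi=\sum_{j>J}\frac{\|E\theta^{\otimes j}-E\tilde\theta^{\otimes j}\|^2}{j!}\leq4\sum_{j>J}\frac{(4s)^j}{j!}\leq\frac{4e^{4s}(4s)^{J+1}}{(J+1)!}.
$$
The squared Hellinger distance is at most $\int(G-\tilde G)^2/\tilde G\,d\Phi$.
\end{proof}

\begin{lemma}\label{meas}
For $J\geq1$ and $0<t\leq1/2$ there is a random variable $\zeta\in[-1,1]$ such that $P(\zeta=t)\geq1-2Jt$, and $\zeta$ and $-\zeta$ have equal moments up to order $J$.
\end{lemma}

\begin{proof}
Let $P$ be an odd polynomial of degree at most $J$, with supremum norm $\|P\|$ on $[-1,1]$. Bernstein's inequality $|P'(u)|\leq J\|P\|(1-u^2)^{-1/2}$ gives $|P(t)|\leq2Jt\|P\|$. By the Hahn--Banach theorem there is a signed measure $\mu$ of total variation at most $2Jt$ with $\int P\,d\mu=-P(t)$ for all such $P$. Replace $\mu=\mu_+-\mu_-$ by the sum of $\mu_+$ and the reflection of $\mu_-$. This does not change integrals of odd functions. Adding a unit mass at $t$ and normalizing gives the law of $\zeta$.
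\end{proof}

Our estimators use sample splitting. For $1\leq J\leq\log n$, divide the observations into $J$ groups according to $i$ modulo $J$. Let $Y_r(t)$ be the response in group $r$ whose design point is nearest to $t$, and put $\Delta=(\log n)^3/n$. The functions $Y_1,\dots,Y_J$ are independent, and $Y_r(t)$ uses a design point within $\Delta$ of $t$. As $f$ is Lipschitz, this and the Cauchy--Schwarz inequality give
\begin{equation}\label{split}
|EY_r(t)-f(t)|\leq C\Delta,\qquad {\rm Var}\Bigl[\int\varphi Y_r\Bigr]\leq2\sigma^2\Delta\int\varphi^2 .
\end{equation}

\begin{lemma}\label{lip}
Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. There is an estimator of $\int_{I_n}\varphi(L_V)\,dx$ whose error is at most $C\delta_n$ with probability at least $1-n^{-c}$, for every $f\in\cF$. The constants do not depend on $\varphi$, which may vary with $n$.
\end{lemma}

\begin{proof}
By Lemma \ref{basic}, $|b_0|$ and $|L_V|$ are at most a constant $C_0$ on $I_n$. Put $c_0=1/\{10(2k+1)\}$. If $\delta_n>c_0$, the estimator $0$ suffices. Otherwise let $J=\lfloor c_0/\delta_n\rfloor$. Since $\Gamma_n\geq c\log n$, we have $J=o(\log n)$ and $C^J=n^{o(1)}$. Also $K^{2k+1}\leq n^{1+c_0}$, so $K^k\Delta\leq n^{-1/3}$.

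Let $W$ be a bounded kernel on $[-1,1]$ with integral $1$ and vanishing moments of orders $1,\dots,p$. Let $W_H$ be its rescaling to bandwidth $H=1/(K\log n)$. For $x\in I_n$ put
$$
\cB^\circ h(x)=K^k\Bigl\{\sum_{|x_i-x|\leq\ell_n/2}s_i(x)h(x_i)-h(x)\Bigr\},
$$
and define $\tilde b=\cB^\circ(W_H*f)$ and $\hat b_r=\cB^\circ(W_H*Y_r)$. On $[H,1-H]$ we have $|W_H*f-f|\leq CH^k$. Lemma \ref{basic}(a) and (\ref{split}) therefore give
$$
\tilde b=b_0+O((\log n)^{-k}),\qquad E\hat b_r=\tilde b+O(n^{-1/3}),\qquad
E\hat b_r^2\leq C\Bigl(1+\frac{K^{2k}\Delta}{H}\Bigr)\leq\Gamma_n^5 .
$$

Fix $g$ in a bounded ball of $V$ that contains all $\Pi_nf$. The function $z\mapsto\varphi(|z|-|z-\cB g(x)|)$ is bounded and $2$-Lipschitz. Jackson's linear operator (DeVore and Lorentz (1993)) approximates it within $C/J$ on $[-C_0-1,C_0+1]$ by a polynomial $\sum_{j\leq J}c_j(x)z^j$. The coefficients are measurable in $x$, and $|c_j(x)|\leq C^J$ because the polynomial is bounded on $[-1,1]$. Set
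$$
\hat\Theta_g=\int_{I_n}\sum_{j=0}^Jc_j(x)\prod_{r=1}^j\hat b_r(x)\,dx .
$$
Independence of the groups gives
$$
E\hat\Theta_g=\int_{I_n}\varphi(|b_0|-|b_0-\cB g|)\,dx+O\bigl(J^{-1}+(\log n)^{-k}+C^Jn^{-1/3}\bigr),
$$
and the remainder is $O(\delta_n)$. Values of the integrand at points more than $2\ell_n$ apart are independent. Hence
$$
{\rm Var}[\hat\Theta_g]\leq C^J\ell_n\Gamma_n^{5J}\leq C^J\ell_nn^{5c_0}\leq n^{-1/(4k+2)+o(1)}.
$$

Take a $(1/\log n)$-net of the ball, with $O((\log n)^{\dim V})$ points. By Chebyshev's inequality, with probability at least $1-n^{-c}$ every $\hat\Theta_g$ on the net is within $\delta_n$ of its mean, and $\|\Pi_n\vec y-\Pi_nf\|_*\leq1/\log n$. Report $\hat\Theta_g$ at the net point nearest to $\Pi_n\vec y$. By Lemma \ref{basic}(b), replacing $\Pi_nf$ by this $g$ costs $O(1/\log n)=o(\delta_n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
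Let $B$ be the $B$-spline of degree $p$ with knots $0,\dots,k$. Let $Q$ be the operator on two-sided sequences whose rows are the interior rows of $Q_m$. Given $a\in L_\infty(\mathbb R)$, let $A$ be its $k$-fold integral from $0$. We look for $\tilde A=\sum_ic_iB(\cdot-i)$ with
\begin{equation}\label{normal}
q(x)\int(\tilde A-A)(u)B(u-i)\,du+\tau(Q\vec c)_i=0,\qquad i\in\mathbb Z .
\end{equation}
The matrix of this system is banded, with spectrum in $[c,C]$. As in Lemma \ref{basic}, its inverse decays exponentially, uniformly in $x$, and its entries are continuous in $x$. So (\ref{normal}) has exactly one solution of polynomial growth. Define $T_xa=\tilde A-A$ on $[0,1]$.

Weak$^*$ convergence in $\cX$ implies locally uniform convergence of $A$, and $|A(u)|\leq R|u|^k$. Joint continuity follows by dominated convergence. On $[0,1]$, $T_x1$ is a polynomial of degree at most $p$ minus $u^k/k!$. For later use we note two more facts. Each $T_xa(u)$ has the form $\langle a,\psi\rangle$ with $\psi\in L_1$. Also, (\ref{normal}) reproduces polynomials of degree at most $p$, so any $k$-fold integral of $a$ may be used as $A$.

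Now take arbitrary sequences $f=f_n$ and $j=j_n$ as in the statement. Subtract from $f$ its Taylor polynomial of degree $p$ at $j/K$. This changes $\cB f$ by $O(1/n)$. In the variable $u$, $K^k$ times the remainder is the $k$-fold integral $A_n$ of $a_j$. By the decay of $\Lambda_n^{-1}$, the coefficients of its penalized fit, indexed relative to $j$, satisfy $|c_{n,i}|\leq C(1+|i|)^k$.

From any subsequence we can extract one along which $j/K\to x$, $a_j\to a$, and every $c_{n,i}$ converges. Both $j$ and $K-j$ tend to infinity. By (\ref{bv}), the normal equations multiplied by $K/n$ converge to (\ref{normal}). Uniqueness shows that $b_0((j+u)/K)-T_xa(u)\to0$ uniformly in the admissible $u$. Since $T_{j/K}a_j\to T_xa$, the first formula follows. Applying it to a basis of $V$, whose $k$th derivatives are uniformly continuous, gives
\begin{equation}\label{guide}
\cB g((j+u)/K)=g^{(k)}(j/K)w_{j/K}(u)+o(1)
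\end{equation}
uniformly on bounded subsets of $V$. With Lemma \ref{basic}(c), this proves the second formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mom}]
(a) By (\ref{split}) with one group, $\int\chi Y_1$ estimates $\int\chi f$. Let $J\geq1$. For all but a bounded number of $j$,
$$
\langle a_j,\psi_r\rangle=(-1)^kK^{k+1}\int f(t)\psi_r^{(k)}(Kt-j)\,dt .
$$
Discard the other $j$, and replace $f$ by $Y_r$ in the $r$th factor of the moment. Each factor has variance $O(K^{2k+1}\Delta)$. Its bias is $O(K^k\Delta)=o(1)$, since $\kappa<1/(2k)$. The factors are independent, so the resulting average over $j$ has bias $o(1)$. Its terms have a bounded range of dependence, so its variance is $O(K^{-1}(K^{2k+1}\Delta)^J)$. This tends to $0$ because $\kappa<\kappa_J$.

(b) {\it Construction.} Let $\omega=(f,M)$ and $D=\lceil(\log n)^2\rceil$. Divide $[0,1]$ into {\it blocks} of between $D$ and $2D$ consecutive knot intervals. Group these into {\it runs} of between $D$ and $2D$ consecutive blocks. Independently for each block $I$, draw $a^I$ from the law of $a$ under $M$ given $x\in I$. If $I$ starts at $j_0/K$, put $\alpha(x)=a^I(Kx-j_0)$ on $I$. Let $z=\alpha-f^{(k)}$. Then $|z|\leq2R$, and (S1)--(S3) give $E\int_Iz=0$.

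On each run $G$, let $\bar z$ be the $L_2(G)$ projection of $z$ onto the polynomials of degree at most $p$. Let $P$ be a Legendre polynomial of such a degree, rescaled to $G$. The quantity $|G|^{-1}\int_GzP$ is a sum of independent block terms. Each is bounded by $C|I|/|G|$ and has mean $O(|I|^2/|G|^2)$, and $\sum_I|I|^2/|G|^2\leq2/D$. Put $\eta_n=(\log n)^{-1/4}$. Hoeffding's inequality and a union bound give
\begin{equation}\label{good}
P(\|\bar z\|_\infty>R\eta_n)\leq CK\exp(-cD\eta_n^2)\to0 .
\end{equation}

Let $h$ be the $k$-fold integral of $z-\bar z$ from $0$. By orthogonality, $h,h',\dots,h^{(p)}$ vanish at the ends of every run. Thus $h$ on $G$ depends only on the draws in $G$, and $|h|\leq C|G|^k$ there. Put
$$
f^*=(f+h)/(1+\eta_n).
$$
Its $k$th derivative is $(\alpha-\bar z)/(1+\eta_n)$, so $f^*\in\cF$ whenever $\|\bar z\|_\infty\leq R\eta_n$. The prior is the law of $f^*$ conditioned on this event. By (\ref{good}), conditioning changes the law by $o(1)$ in total variation, so we may ignore it below.

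{\it Convergence.} Clearly $f^*\to f$ uniformly. It is enough to test $M_{n,f^*}$ against functions
$$
\Phi(x,a)=\varphi(x,\langle a,\psi_1\rangle,\dots,\langle a,\psi_r\rangle)
$$
with $\varphi$ Lipschitz and $\psi_i\in C_c^\infty$, since these are dense in $C([0,1]\times\cX)$. Replacing $f^{*(k)}$ by $\alpha$ changes $\int\Phi\,dM_{n,f^*}$ by $O_P(\eta_n)$. For all but a fraction $O(1/D)$ of the $j$, the $j$th term then involves only an integer shift of one $a^I$. By (S2) this shift has the law of $a^I$. The blocks shrink, so the mean tends to $\int\Phi\,dM$. The variance tends to $0$ by independence of the blocks.

{\it Indistinguishability.} Take two $J$-equivalent states. Equality of their moments extends from continuous $\chi$ to indicators of blocks, and by density to all $\psi_r\in L_1$. Each $h(x_i)$ is a constant plus a sum of terms $\langle a^I,\psi\rangle$, with the same constant and the same functions $\psi$ for both states. The vectors $(h(x_i))_{x_i\in G}$ therefore have equal joint moments up to order $J$. They are independent across runs, and their squared norms are at most $Cn(D^2/K)^{2k+1}\to0$.

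Squared Hellinger distance is subadditive over independent components. By Lemma \ref{mix}, its value for the two laws of $\vec y$ is
$$
O\Bigl(K\{n(D^2/K)^{2k+1}\}^{J+1}\Bigr).
$$
This tends to $0$ because $\kappa>\kappa_{J+1}$, and so does the total variation distance.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dec}]
Every limit point of a sequence $\omega_n(f_n)$ is a state. Indeed, (S1) is clear, and (S2) follows from $a_{j+1}=a_j(\cdot+1)$. For (S3), note that uniform convergence in $\cF$ implies weak$^*$ convergence of the $k$th derivatives. By compactness, $\sup_f{\rm dist}(\omega_n(f),\Omega)\to0$.

Choose countable families of $\chi$ and $\psi$ that are dense in $C[0,1]$ and $L_1(\mathbb R)$. Let $\Psi:\bar\Omega\to\mathbb R^{\mathbb N}$ list the corresponding integrals $\int\chi f$ and moments of order at most $J$. It is continuous for a metric $d$ of the product topology, and its level sets in $\Omega$ are the equivalence classes. Theorem \ref{mom}(a) gives $\hat\Psi$ with $d(\hat\Psi,\Psi(\omega_n(f)))\to0$ in probability, uniformly.

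Denote (\ref{value}) by $r$ and fix $\eta>0$. For $z\in\Psi(\Omega)$, let $\pi^z$ be optimal for the class of $z$. By compactness there is $t_z>0$ such that $\sum_i\pi_i^zl_i(\omega)\leq r+\eta$ whenever ${\rm dist}(\omega,\Omega)<t_z$ and $d(\Psi(\omega),z)<3t_z$. Cover $\Psi(\Omega)$ by finitely many open balls with centers $z$ and radii $t_z$. Use $\pi^z$ for the first center with $d(\hat\Psi,z)<2t_z$, and any action if there is none. With probability tending to $1$ uniformly, such a center exists and satisfies $d(\Psi(\omega_n(f)),z)<3t_z$. The maximal risk is thus at most $r+\eta+o(1)$.

Conversely, by the minimax theorem there is a finitely supported distribution on one class under which every action has mean loss at least $r-\eta$. Mix the priors of Theorem \ref{mom}(b) with these weights. Any rule chooses its action with the same probabilities, up to $o(1)$, under all components of the mixture. Its Bayes risk is therefore at least $r-\eta-o(1)$.
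\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
Choose $g\in V$ with $v=g^{(k)}\neq0$ almost everywhere. Lemma \ref{build}(a) gives $f_0$ with $\Pi f_0=g$ and $f_0=g/2$ outside $U$, where $|U|<\varepsilon/4$. Rescale both so that $\|f_0\|_*\leq R/2$. Call a knot interval {\it free} if it lies in $I_n$ at distance at least $\ell_n$ from $U$. Put $z_j(u)=v(j/K)w_{j/K}(u)$.

Let $E_n$ consist of the points $(j+u)/K$ in free intervals with $\eta\leq u\leq1-\eta$ and $|z_j(u)|\geq\eta$. The function $v(x)w_x(u)$ is continuous and almost everywhere nonzero. We can therefore fix $\eta>0$ so that $|E_n|\geq1-\varepsilon/2$.

Take $\chi_0\in C_c^\infty(0,1)$ equal to $1$ on $[\eta,1-\eta]$, and $\chi_1$ supported in $(0,\eta)$. On each free interval apply Lemma \ref{build}(b) with $\varphi=\chi_0z_j$, and set
$$
f_\xi=f_0+\alpha\sum_j\xi_j\psi_j,\qquad|\xi_j|\leq1 .
$$
The $\psi_j$ have disjoint supports and bounded $k$th derivatives. Hence $f_\xi\in\cF$ for a small fixed $\alpha\leq1/4$. Since $\|f_\xi-f_0\|_\infty\leq CK^{-k}=O(n^{-1/3})$, Lemma \ref{basic} gives $\cB\Pi_nf_\xi=\cB g+O(n^{-1/3})$. It follows that, on $E_n$,
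$$
b_0=\tfrac12\cB g+\alpha\xi_jz_j(u)+O(n^{-1/3}),\qquad b_V=-\tfrac12\cB g+\alpha\xi_jz_j(u)+O(n^{-1/3}).
$$
By (\ref{guide}), $\cB g$ has the sign of $z_j(u)$ there, and $|\cB g|/2\geq\alpha|z_j(u)|$. Therefore
\begin{equation}\label{gain}
L_V((j+u)/K)=2\alpha\xi_j|z_j(u)|+O(n^{-1/3})\quad\mbox{on }E_n .
\end{equation}

(a) Put $J=\lceil4/\delta_n\rceil$ and $t=\varepsilon/(8J)$. As $\delta_n\leq k+1$, we have $t\asymp\delta_n$. Let $\zeta_j$ be independent copies of the variable in Lemma \ref{meas}. Consider the two priors $\xi_j=\zeta_j$ and $\xi_j=-\zeta_j$. With probability tending to $1$, the intervals with $\zeta_j\neq t$ have total length at most $\varepsilon/2$. By (\ref{gain}), the priors then put $f_\xi$ in $\cH^+(\alpha\eta t)$ and $\cH^-(\alpha\eta t)$, respectively.

On each knot interval Lemma \ref{mix} applies with $s=Cn/K^{2k+1}=C\log n/\Gamma_n$, which is bounded. Since $\Gamma_n\to\infty$,
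\begin{equation}\label{tv}
\frac{(4s)^{J+1}}{(J+1)!}\leq\Bigl(\frac{4es}{J+1}\Bigr)^{J+1}\leq\Bigl(\frac{C\log\Gamma_n}{\Gamma_n}\Bigr)^{J+1}\leq\Gamma_n^{-2/\delta_n}=n^{-2}.
\end{equation}
Summing over at most $K$ intervals shows that the two marginal laws of $\vec y$ are within $o(1)$ in total variation. This proves (a).

(b) Apply Lemma \ref{lip} to $\varphi(z)=\min\{\max(z,0),\delta\}$, with $\delta=C\delta_n/\varepsilon$ and the constant $C$ of that lemma. Let $\hat C$ be the estimator divided by $\delta$. The claim follows from
$$
C_V(\delta)\leq\delta^{-1}\int_{I_n}\varphi(L_V)\,dx\leq C_V(0).
$$

(c) Now fix $0<t\leq\varepsilon/4$. Let the $\zeta_j$ be independent, equal to $t$ with probability $1-\varepsilon/4$ and to $-t(4/\varepsilon-1)$ otherwise. They have mean $0$ and variance at most $4t^2/\varepsilon$. As before, $f_{\pm\zeta}\in\cH^\pm(\alpha\eta t)$ with probability tending to $1$.

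Let $\vec P_l$ be the projection onto the row space of $\vec A_l$. It has rank at most $d$. The vectors $\vec\psi_j$ are orthogonal, with $\|\vec\psi_j\|^2\leq Cn/K^{2k+1}\leq C$. Hence
$$
E\Bigl\|\vec P_l\sum_j\zeta_j\vec\psi_j\Bigr\|^2=E\zeta_j^2\,\sum_j\|\vec P_l\vec\psi_j\|^2\leq Cdt^2 .
$$
The total variation distance between the laws of $\vec A_l\vec y$ under $f$ and $f_0$ is at most $\|\vec P_l(\vec f-\vec f_0)\|/\sigma$. Averaging over $l$, the prior mean of $|E_{f_{\pm\zeta}}[\tilde C]-E_{f_0}[\tilde C]|$ is at most $Ct\sqrt d$. Choose $t$ so that this is at most $\varepsilon/8$. By Markov's inequality there are $f^\pm\in\cH^\pm(\alpha\eta t)$ whose expected counts are both within $\varepsilon/2$ of $E_{f_0}[\tilde C]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{regret}]
(a) By Proposition \ref{local}, $\Theta_i$ is continuous and $\Theta_{n,i}(f)=\Theta_i(\omega_n(f))+o(1)$ uniformly. Apply Corollary \ref{dec}.

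(b) The score of $\{0\}$ is zero, and that of $V$ is $\Theta_n(f)=\int_{I_n}L_V\,dx$. Estimate $\Theta_n(f)$ by Lemma \ref{lip}, and choose $V$ if the estimate is positive. This gives $\cR_n\leq C\delta_n$.

For the lower bound, take $g$ and $v$ as above, and $U$ from Lemma \ref{build}(a). Choose an interval $O'$ disjoint from $U$, an interval $O$ in its interior, and an interval $O_1\subset(0,1)$, so that $|v(x)w_x(u)|$ is bounded away from $0$ on $O\times O_1$. Let $\chi$ be smooth, equal to $0$ on $O$ and to $1$ outside $O'$. Take $f_0$ and $f_1$ with $\Pi f_0=\Pi f_1=g$, such that $f_0=0$ and $f_1=\chi g$ outside $U$.

For both functions $|L_V|\leq|\cB g|+o(1)$ on $I_n$. At distance $\ell_n$ or more from $U\cup O'$, $L_V=-|\cB g|+o(1)$ for $f_0$ and $L_V=|\cB g|+o(1)$ for $f_1$. If $U$ and $O'$ are small enough, (\ref{guide}) thus gives
$$
\Theta_n(f_0)<-c_1,\qquad\Theta_n(f_1)>c_1
$$
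for some $c_1>0$. After a common rescaling we may assume $\|f_0\|_*,\|f_1\|_*\leq R/2$. Put $f_\vartheta=(1-\vartheta)f_0+\vartheta f_1$ for $\vartheta\in[0,1]$. Each $f_\vartheta$ vanishes on $O$ and has projection $g$.

On the knot intervals in $O$ at distance at least $\ell_n$ from its ends, apply Lemma \ref{build}(b) with $\chi_1$ supported in $O_1$ and $\varphi(u)=\chi_1(u)u^k$. In the variable $u$, $\cB\psi_j$ is $\chi_1$ times a monic polynomial of degree $k$. Hence $r_j=\int|\cB\psi_j|\,dx\asymp1/K$. On the support of $\psi_j$, $\cB f_\vartheta=O(1/n)$ and $|\cB g|\geq c$. For small fixed $\alpha$ and $|\xi_j|\leq2$, the perturbation $\alpha\xi_j\psi_j$ therefore does not change the sign of $b_V$ there. Consequently
$$
\Theta_n\Bigl(f_\vartheta+\alpha\sum_j\xi_j\psi_j\Bigr)=\Theta_n(f_\vartheta)+\alpha\sum_j(r_j|\xi_j|+d_j\xi_j)+O(n^{-1/3}),
$$
where $d_j=\int{\rm sign}(\cB g)\,\cB\psi_j\,dx$. Decrease $\alpha$ so that these functions belong to $\cF$ and the second term is smaller than $c_1$ in absolute value.

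Let $J=\lceil4/\delta_n\rceil$ and $t=1/(8J)$, and take independent $\zeta_j$ from Lemma \ref{meas}. The priors $\xi_j=t+\zeta_j$ and $\xi_j=t-\zeta_j$ have equal moments up to order $J$. By (\ref{tv}), their marginal laws are within $o(1)$ in total variation. However,
$$
E|t+\zeta_j|-E|t-\zeta_j|\geq2t\{2P(\zeta_j=t)-1\}\geq t .
$$
So the two prior means of $\alpha\sum_j(r_j|\xi_j|+d_j\xi_j)$ differ by at least $ct$, while its standard deviations are $O(K^{-1/2})=o(t)$. By continuity, choose $\vartheta=\vartheta_n$ so that $\Theta_n(f_\vartheta)$ cancels the midpoint of the two means. With probability tending to $1$, $\Theta_n\geq ct$ under the first prior and $\Theta_n\leq-ct$ under the second. Every rule errs with probability at least $1/2-o(1)$ under one of them. Hence $\cR_n\geq c\delta_n$.

In both bounds, the sequence $K_n$ affects only how large $n$ must be, not the final constants. Under (\ref{step}), $\delta_n\to(2k+1)\kappa-1$. Letting $\kappa$ decrease to $\kappa_{J+1}$ shows that $\cR^{(J)}$ lies between fixed multiples of $1/\{(J+1)(2k+1)-1\}$. Finally, $\cR^{(J)}$ is nonincreasing in $J$, because the classes become finer. A positive sequence that tends to $0$ decreases strictly infinitely often.
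\end{proof}

\begin{proof}[Proof of Corollary \ref{power}]
Let $\Theta$ be the limiting score for $\rho(s,t)=|s|^\nu-|t|^\nu$. Suppose that $\Theta$ is constant on each $J$-equivalence class. Then Corollary \ref{dec}, applied to absolute error and arbitrarily fine finite grids of estimates, gives a uniformly consistent estimator. If $\Theta$ is not constant on some class, Theorem \ref{mom}(b) excludes such an estimator.

If $\nu$ is even and $\nu\leq J+1$, the integrand of $\Theta$ is a polynomial of degree at most $J$ in $T_xa(u)$, with coefficients determined by $x$, $u$ and $f$. For almost every $x$, equivalent states have equal conditional moments up to order $J$ of every $\langle a,\psi\rangle$ with $\psi\in L_1$. So $\Theta$ is constant on classes.

For the converse take $f=g\in V$ with $\|g\|_*\leq R/2$, put $v=g^{(k)}$, and choose an interior point $x_0$ with $v(x_0)\neq0$. In the states below, $a$ is the constant $v(x)$ unless $x$ lies in a small neighborhood of $x_0$.

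Suppose first that $\nu=2$ and $J=0$. Since $w_{x_0}$ is not constant, there is a smooth $1$-periodic $A$ with mean zero, $\|A^{(k)}\|_\infty\leq R/2$ and $\int_0^1Aw_{x_0}\neq0$. The integer shifts of $B$ sum to one, so $A$ is orthogonal to each of them. Hence $T_xA^{(k)}=-A$ by (\ref{normal}). Near $x_0$, compare $a=v(x)$ with $a=v(x)+A^{(k)}$. The two states are $0$-equivalent. Their scores differ by the integral of $2v(x)\int_0^1Aw_x$ over the neighborhood, which is nonzero.

In all remaining cases, $\xi\mapsto|\xi|^\nu-|\xi-v(x_0)|^\nu$ is not a polynomial of degree at most $\max(J,1)$ on $[-R,R]$. By the Hahn--Banach theorem it has different integrals under two probability measures $\mu_1,\mu_2$ on $[-R,R]$ whose moments agree up to that order. Let $\bar\mu$ be their common mean. Near $x_0$, let $a$ be a constant $\xi$, drawn from $\mu_i$ with probability $1/4$ and equal to $(4v(x)-\bar\mu)/3$ otherwise. This defines two $J$-equivalent states. Their scores are
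$$
\int_0^1\Bigl(\int_0^1|w_x|^\nu\,du\Bigr)E\bigl[\,|\xi|^\nu-|\xi-v(x)|^\nu\bigm|x\,\bigr]\,dx ,
$$
and these differ when the neighborhood is small enough.
\end{proof}

\noindent{\bf References}
\vskip 1mm

\noindent Alberti,G. and M\"uller,S. (2001). A new approach to variational problems with multiple scales. {\it Comm. Pure Appl. Math.} {\bf 54}, 761--825.

\noindent Bandeira,A.S., Niles-Weed,J. and Rigollet,P. (2020). Optimal rates of estimation for multi-reference alignment. {\it Math. Stat. Learn.} {\bf 2}, 25--75.

\noindent Cai,T.T. and Low,M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Ann. Statist.} {\bf 39}, 1012--1041.

\noindent Claeskens,G., Krivobokova,T. and Opsomer,J.D. (2009). Asymptotic properties of penalized spline estimators. {\it Biometrika} {\bf 96}, 529--544.

\noindent de Boor,C. (2001). {\it A Practical Guide to Splines}. Springer-Verlag.

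\noindent Demko,S., Moss,W.F. and Smith,P.W. (1984). Decay rates for inverses of band matrices. {\it Math. Comp.} {\bf 43}, 491--499.

\noindent DeVore,R.A. and Lorentz,G.G. (1993). {\it Constructive Approximation}. Springer-Verlag.

\noindent Fan,J., Wu,Y. and Feng,Y. (2009). Local quasi-likelihood with a parametric guide. {\it Ann. Statist.} {\bf 37}, 4153--4183.

\noindent Glad,I.K. (1998). Parametrically guided non-parametric regression. {\it Scand. J. Statist.} {\bf 25}, 649--668.

\noindent Han,Y., Jiao,J. and Mukherjee,R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. {\it Probab. Theory Related Fields} {\bf 177}, 1243--1294.

\noindent Hjort,N.L. and Glad,I.K. (1995). Nonparametric density estimation with a parametric start. {\it Ann. Statist.} {\bf 23}, 882--904.

\noindent Ingster,Yu.I. (2001). On testing a hypothesis which is close to a simple hypothesis. {\it Theory Probab. Appl.} {\bf 45}, 310--323.

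\noindent Kania,L., Manole,T., Wasserman,L. and Balakrishnan,S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

\noindent Kong,W. and Valiant,G. (2017). Spectrum estimation from samples. {\it Ann. Statist.} {\bf 45}, 2218--2247.

\noindent Lepski,O., Nemirovski,A. and Spokoiny,V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields} {\bf 113}, 221--253.

\noindent Yoshida,T. and Naito,K. (2012). Semiparametric penalized spline regression. arXiv:1202.3483.

\noindent Zhou,S., Shen,X. and Wolfe,D.A. (1998). Local asymptotics for regression splines and confidence regions. {\it Ann. Statist.} {\bf 26}, 1760--1782.

\end{document}
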